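# Phase Transitions in Maximum Likelihood Synchronization: Optimal Threshold, Suboptimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxations of hard likelihood problems are often judged by how closely they imitate the exact optimizer. Javanmard, Montanari and Ricci-Tersenghi compared the two for $\mathbb Z_2$ and $U(1)$ synchronization with Gaussian noise. They argued heuristically that maximum likelihood correlates with the signal as soon as the signal strength $\lambda$ exceeds one.

We prove this claim, and show that just above the threshold maximum likelihood is far from optimal. In both models, as $n\to\infty$ and then $\lambda\downarrow1$, its overlap with the signal is asymptotic to a constant times $(\lambda-1)^{3/4}$. Its gain in mean square error over the trivial estimator is therefore of order $(\lambda-1)^{3/2}$, against $2(\lambda-1)$ for the principal eigenvector.

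The proof rests on the Parisi formula. In the real case it also uses a recent preprint on the support of the Sherrington–Kirkpatrick order parameter. In the complex case we prove the required property of the support, through a new inequality for radial measures in the plane.

## 1 Introduction

When a likelihood cannot be maximized efficiently, one maximizes it over a larger and simpler set. It is natural to regard this as a concession, and to expect that a tighter relaxation would give a better estimate. At high signal strength the exact maximizer is indeed hard to beat. In phase synchronization it is asymptotically minimax [GZ21], and the semidefinite relaxation eventually coincides with it [BBS17].

Much less is known at the lowest signal strength that permits estimation. The likelihood is then the energy of a spin glass at zero temperature, and replica symmetric calculations are no longer exact. We study this regime for the two dense models of Javanmard, Montanari and Ricci-Tersenghi [JMR16].

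**$\mathbb Z_2$-synchronization.** The unknown vector is $x_0\in S^n$, where $S=\{+1,-1\}$. We observe
$$Y=\frac{\lambda}{n}x_0x_0^*+W, \tag{1}$$
where $\lambda>0$ and $W$ is a GOE matrix with $\mathbb E|W_{ij}|^2=1/n$ for $i\ne j$.

**$U(1)$-synchronization.** The model is again (1), with $S$ the unit circle in $\mathbb C$ and $W$ a GUE matrix with the same normalization.

We put $k=1$ in the real case and $k=2$ in the complex case. The maximum likelihood (ML) estimator and its overlap are
$$\hat x\in\arg\max_{x\in S^n}\langle x,Yx\rangle,\qquad Q_n=\frac1n|\langle x_0,\hat x\rangle|. \tag{2}$$

The replica symmetric calculation in [JMR16] places the ML threshold at $\sqrt{\pi/2}$ for $k=1$ and at $2/\sqrt\pi$ for $k=2$. That paper also asserts that both values are artifacts and that the true threshold is $1$. It supports this, for $k=1$, by an argument going back to Toulouse [Tou80]. We determine the threshold, and the rate at which the overlap grows above it.

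## 2 Illustrations

As in [JMR16], we measure an estimator by its mean square error (MSE) per coordinate, after the best global rotation and the best deterministic scaling. The zero estimator has error one. For (2) the error is $1-(\mathbb EQ_n)^2$.

**Bayes-optimal estimator.** With a uniform prior, nontrivial estimation is possible exactly when $\lambda>1$; see [DAM17] for $k=1$ and [YWF24] for $k=2$.

**PCA.** The principal eigenvector of $Y$ solves (2) with $S^n$ enlarged to a sphere. Its limiting error is $\min(1,\lambda^{-2})$ [BN11].

**SDP.** The semidefinite relaxation lies between the spherical problem and (2). Its error was predicted in [JMR16] by the cavity method.

| Estimator | Threshold | $1-\mathrm{MSE}$ as $\lambda\downarrow1$ | Source |
|---|---|---|---|
| PCA | $1$ | $2(\lambda-1)$ | [BN11] |
| SDP | $1$ | of order $\lambda-1$ | predicted in [JMR16] |
| ML, replica symmetric | $\sqrt{\pi/2}$ or $2/\sqrt\pi$ | $0$ | approximation in [JMR16] |
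| ML | $1$ | $((\lambda-1)/K)^{3/2}$ | Theorem 1 |

Three features of the table deserve comment.

1. *The threshold cannot be improved.* Maximum likelihood reaches the information-theoretic value in both models.
2. *The loosest relaxation beats the exact solution.* The ratio of the gain of PCA to that of ML diverges as $(\lambda-1)^{-1/2}$.
3. *The loss is not due to rounding.* The component of the principal eigenvector orthogonal to $x_0$ is uniformly oriented. Projecting each entry onto $S$ therefore still gives an overlap of order $(\lambda-1)^{1/2}$.

## 3 Analytical results

### 3.1 The maximum likelihood estimator

**Theorem 1.** *For $k\in\{1,2\}$ there is a constant $K=K_k\in(0,\infty)$ such that the following holds. Fix $\lambda>0$, and let $\hat x\in S^n$ attain the maximum in (2) up to an error $o_{\mathbb P}(n)$.*

*(a) If $\lambda\le1$, then $Q_n\to0$ in probability.*

*(b) If $\lambda>1$, there are deterministic numbers $0<Q_-(\lambda)\le Q_+(\lambda)$ such that $Q_-(\lambda)-o_{\mathbb P}(1)\le Q_n\le Q_+(\lambda)+o_{\mathbb P}(1)$.*

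*(c) As $\lambda\downarrow1$,*
$$Q_\pm(\lambda)=(1+o(1))\Big(\frac{\lambda-1}{K}\Big)^{3/4}.$$

### 3.2 Spin glasses in a weak field

Theorem 1 follows from the response of the pure noise problem to an external field. Define
$$e_n(h)=\frac1n\max_{x\in S^n}\Big\{\frac12\langle x,Wx\rangle+h\,\mathrm{Re}\sum_{i}x_i\Big\}.$$
For a nondecreasing right-continuous $\gamma:[0,1)\to[0,\infty)$, let $\Phi_\gamma$ solve
$$\partial_s\Phi+\frac1{2k}\Delta\Phi+\frac{\gamma(s)}2\big(|\nabla\Phi|^2-1\big)=0,\qquad \Phi(1,x)=|x|, \tag{3}$$
on $[0,1]\times\mathbb R^k$. The zero-temperature Parisi functional is
$$\mathcal P_h(\gamma)=\Phi_\gamma(0,h)+\frac12\int_0^1(1-s)\gamma(s)\,ds,$$
where $h$ is identified with a vector along the first axis. Section 6 shows that $e_n(h)\to e(h):=\min_\gamma\mathcal P_h(\gamma)$ in probability.

**Theorem 2.** *For $k\in\{1,2\}$, the functional $\mathcal P_0$ has a unique minimizer $\gamma_0$. The support of $d\gamma_0$ accumulates at $0$, and for some $\kappa>0$,*
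$$\Phi_{\gamma_0}(0,x)=\Phi_{\gamma_0}(0,0)+\frac12|x|^2-\frac\kappa4|x|^4+O(|x|^6).$$

**Theorem 3.** *For $k\in\{1,2\}$, the function $e$ is differentiable and, as $h\downarrow0$,*
$$e'(h)=h-(K+o(1))\,h^{7/3},\qquad K=\frac34\Big(\frac{4(k+2)\kappa^2}{k^2}\Big)^{1/3}.$$
*This is the constant of Theorem 1.*

The exponents are those suggested by the physics of Ising spin glasses in a field [AT78, PT80, Tou80]; our contribution is their proof. The reduction of a ferromagnetic interaction to an external field was carried out rigorously by W.-K. Chen [Che14]. For Ising spins, the zero-temperature formula is due to Auffinger and Chen [AC17], and full support of its minimizer was recently proved in [OAI26]. Pei [Pei26] studies vertical ferromagnetic boundaries in the Ising setting, and we claim no novelty for the location of the real threshold or for Theorem 2 with $k=1$. To our knowledge, the complex threshold, Theorem 2 for $k=2$, and both expansions in Theorems 1(c) and 3 are new.

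The proof has four steps, detailed in the Supplementary Information.

(i) In both models the Parisi formula has a scalar order parameter, and $\Phi_\gamma$ is concave in $|x|^2$.

(ii) At $h=0$, a gap in the support next to the origin would force two integral inequalities on one radial measure. For $k=2$ we show that they are incompatible. For $k=1$ we use [OAI26].

(iii) In a weak field, the smallest point of the support is then not isolated. This gives two exact equations, which we solve by a Hermite expansion.

(iv) A Legendre transform converts $e(h)$ into the overlap.

## 4 Final algorithmic considerations

Theorem 1 limits what better optimization can achieve. For fixed $\lambda$ slightly above one, every procedure that solves (2) to within $o(n)$ estimates worse than a single eigenvector computation. In this range, tightening a relaxation until it becomes exact eventually loses accuracy.

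We do not treat the intermediate problems of [JMR16], with spins of dimension $m\ge2$, whose order parameter is a matrix path. We also do not evaluate $K$ numerically.

# Supplementary Information

## 5 Notations

We identify $\mathbb C$ with $\mathbb R^2$, and write $|\cdot|$ for the Euclidean norm of a vector or tensor. The Brownian motion $B$ in $\mathbb R^k$ is normalized by $\mathbb E|B_s|^2=s$. The measure $d\gamma$ gives mass $\gamma(s)$ to $[0,s]$. For a radial function $\Phi$ we write $r=|x|$ and $\nabla\Phi=\psi(r)x$.

## 6 Preliminary facts

### 6.1 The Parisi equation

The methods of this subsection are standard for $k=1$ [AC15, JT16].

For a nonnegative step function $\gamma$, monotone or not, the Cole–Hopf transformation solves (3). The solution is radial and convex, with $|\nabla\Phi|\le1$. Comparison with linear functions, and with the solution for $\gamma=0$, gives
$$|x|\le\Phi(s,x)\le|x|+\sqrt{1-s}. \tag{4}$$

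Take two coefficients $\gamma,\tilde\gamma$, and let $\tilde X=h+B+\int\frac{\tilde\gamma}2(\nabla\Phi+\nabla\tilde\Phi)(s,\tilde X_s)\,ds$. Subtracting the two equations and applying Itô's formula gives, for $s_0<1$,
$$\Big|\tilde\Phi(0,h)-\Phi(0,h)-\frac12\int_0^{s_0}(\tilde\gamma-\gamma)\big(\mathbb E|\nabla\Phi(s,\tilde X_s)|^2-1\big)ds\Big|\le\sqrt{1-s_0}. \tag{5}$$
The same holds from any starting point. Hence $\Phi_\gamma$ extends to all locally bounded $\gamma\ge0$, and convergence of $\gamma$ in $L^1_{\rm loc}[0,1)$ implies uniform convergence of $\Phi_\gamma$.

Spatial derivatives of each order $j\ge1$ are bounded on $[0,s_0]\times\mathbb R^k$ in terms of $j$, $s_0$ and $\sup_{[0,(1+s_0)/2]}\gamma$. This follows by differentiating Duhamel's formula, starting from $|\nabla\Phi|\le1$. These derivatives are Lipschitz in $s$. They also converge along with $\gamma$ under uniform local bounds on $\gamma$.

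Let $dX_s=\gamma(s)\nabla\Phi(s,X_s)\,ds+dB_s$, with $X_0=h$. Write $M,A,T$ for $\nabla\Phi,\nabla^2\Phi,\nabla^3\Phi$ evaluated at $(s,X_s)$. Itô's formula gives
$$dM=A\,dB,\qquad dA=-\gamma A^2\,ds+T\,dB. \tag{6}$$
Set $\Gamma(s)=\mathbb E|M_s|^2$ and $\alpha(s)=\frac1k\mathbb E\,\mathrm{Tr}A_s\ge0$. Then
$$\Gamma'=\tfrac1k\mathbb E|A|^2,\qquad \alpha'=-\gamma\Gamma'. \tag{7}$$
On an interval where $\gamma$ is constant, two more differentiations give
$$k\Gamma''=\mathbb E\big[\tfrac1k|T|^2-2\gamma\,\mathrm{Tr}A^3\big],\qquad k\Gamma'''=\mathbb E\big[\tfrac1{k^2}|\nabla^4\Phi|^2+6\gamma^2\mathrm{Tr}A^4+O(\gamma|A||T|^2)\big]. \tag{8}$$

Finally, suppose $\gamma$ is integrable and $u$ is adapted with $|u|\le1$. For $X^u=h+B+\int\gamma u\,ds$, Itô's formula gives
$$\mathbb E\Big[|X^u_1|-\frac12\int_0^1\gamma(1+|u|^2)\Big]=\Phi(0,h)-\frac12\mathbb E\int_0^1\gamma\,|u-\nabla\Phi(s,X^u_s)|^2. \tag{9}$$

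### 6.2 The ground state energy

We use the following form of the Parisi formula for vector spins [Che23, CM25], which builds on [Pan18].

Let $P$ be a probability measure on the unit ball of $\mathbb R^k$ whose support spans $\mathbb R^k$. Let $H_n$ be a centered Gaussian field with covariance $n\,\xi(\frac1n\sum_i\sigma_i\tau_i^{\mathsf T})$, where $\xi$ is a convex polynomial on $\mathbb R^{k\times k}$ with $\xi(0)=0$. Put $\theta(a)=\langle a,\nabla\xi(a)\rangle-\xi(a)$. Then
$$\lim_{n\to\infty}\frac1n\mathbb E\log\int e^{H_n(\sigma)-\frac n2\xi(\frac1n\sum_i\sigma_i\sigma_i^{\mathsf T})}\,dP^{\otimes n}=\inf_\pi\Big\{\mathbb EZ_0+\frac12\int_0^1\theta(\pi(t))\,dt\Big\}. \tag{10}$$
The infimum is over nondecreasing step paths of positive semidefinite matrices, with $\pi=\pi_j$ on $[\zeta_j,\zeta_{j+1})$ and $0=\zeta_0<\dots<\zeta_{\ell+1}=1$. To define $Z_0$, put $\varrho_j=\nabla\xi(\pi_j)$ and $\varrho_{-1}=0$, take independent $z_j\sim\mathsf N(0,\varrho_j-\varrho_{j-1})$, and set
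$$Z_\ell=\log\int e^{\langle z_0+\dots+z_\ell,\sigma\rangle-\frac12\langle\sigma,\varrho_\ell\sigma\rangle}dP,\qquad Z_{j-1}=\zeta_j^{-1}\log\mathbb E_{z_j}e^{\zeta_jZ_j}.$$

**Proposition 6.1.** *For each $h$, $e_n(h)\to\inf_\gamma\mathcal P_h(\gamma)$ in probability.*

*Proof.* Apply (10) to $H_n=\frac\beta2\langle\sigma,W\sigma\rangle$, with $P$ the uniform measure on $S$ tilted by $e^{\beta h\,\mathrm{Re}\,\sigma}$. For $k=1$ and $k=2$ respectively,
$$\xi(a)=\tfrac{\beta^2}2a^2,\qquad \xi(a)=\tfrac{\beta^2}4\big[(a_{11}+a_{22})^2+(a_{12}-a_{21})^2\big].$$
Both are convex. On symmetric matrices, $\xi=\theta=\frac{\beta^2}{2k}(\mathrm{Tr}\,a)^2$ and $\nabla\xi=\frac{\beta^2}k(\mathrm{Tr}\,a)I$. Thus both self-overlap corrections are constant, and $\pi$ enters only through the distribution function $\zeta(s)$ of $\mathrm{Tr}\,\pi$.

We may assume $\mathrm{Tr}\,\pi\le1$. Indeed, raising $\zeta$ to one on $s\ge1$ increases the first term in (10) by at most $\frac{\beta^2}{2k}\int_1^\infty(1-\zeta)$, because spins have norm one. It decreases the second by $\frac{\beta^2}{2k}\int_1^\infty s(1-\zeta)$.

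Put $\gamma=\beta\zeta/k$. The limiting free energy divided by $\beta$ is then the infimum of $\mathcal P_h$ over step functions $\gamma\le\beta/k$, with the terminal condition $|x|$ replaced by
$$\phi_\beta(x)=\beta^{-1}\log\int_Se^{\beta\langle x,\sigma\rangle}d\sigma.$$
We have $0\le|x|-\phi_\beta(x)\le C\beta^{-1}\log(2+\beta|x|)$. Identity (9) holds for either terminal condition, and $|X_1^u|\le|h|+\beta+|B_1|$. The replacement therefore changes $\mathcal P_h$ by $O(\beta^{-1}\log\beta)$, uniformly in $\gamma$.

Since $\mathbb E\|W\|_{\rm op}=O(1)$, moving every spin by at most $1/\beta$ changes the expected energy by $O(n/\beta)$. So the free energy divided by $\beta$ is within $O(\beta^{-1}\log\beta)$ of $\mathbb Ee_n(h)$. Let $\beta\to\infty$, noting that $\mathcal P_h(\min(\gamma,L))\to\mathcal P_h(\gamma)$ as $L\to\infty$. Gaussian concentration finishes the proof. ∎

### 6.3 Minimizers

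Define $G(s)=\int_s^1(\Gamma(t)-t)\,dt$.

**Lemma 6.2.** *(a) Minimizers of $\mathcal P_h$ exist. For $|h|\le1$ they satisfy $\gamma(s)\le8(1-s)^{-2}$, and their limit points as $h\to0$ minimize $\mathcal P_0$.*

*(b) For a minimizer, $G\ge0$ on $[0,1]$ and $G=0$ on the support of $d\gamma$. In particular $\Gamma(s)=s$ at every positive point of the support.*

*(c) Every minimizer is integrable.*

*Proof.* By (4), any $\gamma$ with $\mathcal P_h(\gamma)\le\mathcal P_h(0)$ has $\frac14(1-s)^2\gamma(s)\le1+|h|$. Part (a) follows from Helly's theorem, the continuity of $\Phi_\gamma$, and Fatou's lemma.

By (5), the derivative of $\mathcal P_h$ in a bounded admissible direction $\eta$ is $\frac12\int\eta(s)(\Gamma(s)-s)\,ds$. The choice $\eta=1_{[s,1)}$ gives $G(s)\ge0$. The choice $\eta=-\min(\gamma,\gamma(s_0))$ gives $\int_{[0,s_0]}G\,d\gamma\le0$. This proves (b).

Since $G\ge0$ and $\Gamma\le1$ is nondecreasing, $\Gamma(1-)=1$. By (7) and (b),
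$$\alpha(0)\ge\int_0^1\gamma\Gamma'=\int(1-\Gamma)\,d\gamma\ge\int_{(0,1)}(1-s)\,d\gamma=\int_0^1\gamma-\gamma(0).\qquad∎$$

### 6.4 Concavity in the squared radius

**Lemma 6.3.** *For $s<1$, the function $\psi(s,r)$ is positive and nonincreasing in $r$, and $r\psi(s,r)$ is nondecreasing. Moreover, $w=r^{-1}\partial_r\psi$ is strictly negative for all $r\ge0$.*

*Proof.* Convexity says that $r\psi$ is nondecreasing. Let $D=r^{-1}\partial_r$, and let $\Delta_d$ be the radial Laplacian in dimension $d$, so that $D\Delta_d=\Delta_{d+2}D$. Applying $D^2$ to (3) gives
$$\partial_sw+\frac1{2k}\Delta_{k+4}w+\gamma\,r\psi\,\partial_rw+\gamma(4\psi+r^2w)\,w=0. \tag{11}$$
On $[0,s_0]$, $s_0<1$, the function $w$, the drift and the potential are bounded. The Feynman–Kac formula in $\mathbb R^{k+4}$ thus propagates the sign of $w$ backward in time.

First replace $\gamma$ by zero on $[s_0,1)$, so that $\Phi(s_0,x)=\mathbb E|x+B_{1-s_0}|$. This is concave in $|x|^2$. To see it, write $|x|=c\int_0^\infty(1-e^{-t|x|^2})t^{-3/2}dt$, and note that Gaussian smoothing maps $e^{-t|x|^2}$ to a positive multiple of $e^{-t'|x|^2}$. Hence $w\le0$. Letting $s_0\to1$ gives $w\le0$ for the original $\gamma$.

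By (4), $\Phi(s_0,\cdot)$ is not a quadratic polynomial, so $w(s_0,\cdot)\not\equiv0$ for every $s_0<1$. The diffusion in (11) is nondegenerate, hence $w<0$ at all earlier times. Finally, $r\psi\to1$ as $r\to\infty$, so $\psi>0$. ∎

## 7 Analytical results in zero field

### 7.1 An inequality in the plane

**Lemma 7.1.** *Let $V:\mathbb R^2\to\mathbb R$ be smooth, radial and convex, with bounded derivatives of all positive orders. Suppose $\nabla V=\psi(r)x$ with $\psi$ positive and nonincreasing. Let $\mathbb E$ denote expectation under the density proportional to $e^{V(x)-|x|^2/2}$. Then the following inequalities cannot both hold:*
$$\mathbb E|\nabla^2V|^2\le\mathbb E|\nabla V|^2,\qquad \big(\mathbb E\langle x,\nabla V\rangle\big)^2\le2\,\mathbb E|\nabla V|^2. \tag{12}$$

*Proof.* Assume that both hold.

*Step 1: reduction to $\psi$.* Write $\overline F=\mathbb E[r^2F]/\mathbb Er^2$ and $p=\overline\psi$. Integration by parts gives $\mathbb E[r^2(1-\psi)]=2$, so $\mathbb Er^2=2/(1-p)$. Also
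$$|\nabla^2V|^2=r^2\psi'^2+\mathrm{div}(\psi^2x),\qquad \mathbb E\,\mathrm{div}(\psi^2x)=\mathbb E[r^2\psi^2(1-\psi)].$$
The first inequality in (12) therefore reads
$$\overline{\psi'^2}\le\overline{\psi^3}. \tag{13}$$
The second reads $\overline{\psi^2}\ge p^2/(1-p)$. Completing the square, it implies
$$\overline{(\psi-\tau)^2}\ge\tau^2\,\overline\psi\qquad\text{for every }\tau\in\mathbb R. \tag{14}$$

*Step 2: a bound on $\psi$ at one radius.* The function $f=r\psi$ is nondecreasing and $\psi$ is nonincreasing. Chebyshev's association inequality, first with weight $r$ and then without, gives
$$\mathbb Er\,\mathbb Ef^2\le\mathbb E[rf]\,\mathbb Ef,\qquad \mathbb Er\,\mathbb Ef\le\mathbb E[rf].$$
Together with the second inequality in (12), these yield $(\mathbb Er)^2\le2$.

The variable $r^2$ has a log-concave density on $(0,\infty)$. It is therefore smaller, in convex order, than the exponential variable with the same mean: the difference of the densities is zero or has sign pattern $-,+,-$. That exponential variable is $R^2/(1-p)$, where $\mathbb P(R>t)=e^{-t^2/2}$. Hence $(\mathbb Er)^2\ge\pi/(2(1-p))$, and
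$$p\le1-\pi/4.$$

By the intermediate value theorem, choose $r_0$ with $r_0^2(1-\psi(r_0))=17/5$. Put $b=\psi(r_0)$. We claim that
$$0<b\le0.242. \tag{15}$$
This is clear if $b\le p$. Otherwise $\rho=r_0\sqrt{1-p}$ satisfies $\rho^2\ge17/5$. By monotonicity, $r^2\psi\ge b\,(r^2-r(r-r_0)_+)$. The function $r(r-r_0)_+$ is convex in $r^2$, so
$$p\ge b\Big(1-\tfrac12\mathbb E[R(R-\rho)_+]\Big).$$
The expectation decreases with $\rho$. At $\rho^2=17/5$, the lower bound on Mills' ratio gives
$$\mathbb E[R(R-\rho)_+]=\int_\rho^\infty(2t-\rho)e^{-t^2/2}dt\le e^{-17/10}\Big(2-\frac{17}{22}\Big)<0.2244.$$
Thus $b\le(1-\pi/4)/0.8878<0.242$.

*Step 3: a Hardy inequality.* Put $u=r/r_0$, and write $\psi=b(1+y)$. Then $0\le y\le1/u-1$ for $u\le1$, and $y\le0$ for $u\ge1$. The operator
$$L=\partial_r^2+\big(3/r-r(1-\psi)\big)\partial_r$$
is symmetric for the overline measure. Take $g=(u-1)(u+4)$. The choice of $r_0$ gives
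$$U:=-\frac{Lg}{g}=(1-b)\,\omega(u)+b|y|\,\frac{u(2u+3)}{|u-1|(u+4)},\qquad \omega(u)=2+\frac{45/(17u)-3}{u+4}.$$
Both $y$ and $g$ vanish at $r_0$, and this simple zero is the only zero of $g$. We may thus integrate the pointwise inequality $y'^2\ge(y^2/g)'g'$ by parts. This gives $\overline{y'^2}\ge\overline{Uy^2}$, and so, by (13),
$$\overline{Uy^2}\le b+3b\,\overline y+3b\,\overline{y^2}+b\,\overline{y^3}. \tag{16}$$

We need two lower bounds on $U$. As a function of $1/u$, $\omega$ is convex, with value above $1.929$ and slope above $0.515$ at $u=1$. For $u\ge1$ we have $\omega\ge1.69$, since $0.31u+45/(17u)\ge1.76$. For $u\ge1$ we also have $u(2u+3)\ge\frac32(u-1)(u+4)$. Consequently
$$U\ge(1-b)(1.929+0.515y)\ \text{ if }y>0,\qquad U\ge1.69(1-b)+1.5\,b|y|\ \text{ if }y<0. \tag{17}$$

*Step 4: contradiction.* Taking $\tau=b(1+b)$ in (14) gives
$$\overline{y^2}\ge b(1+b+b^2)+b(3+2b+b^2)\,\overline y.$$
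Multiply by $\Lambda=3/(3+2b+b^2)$. Since $\Lambda b(1+b+b^2)\ge b+b^2/3$, we obtain $b+3b\overline y\le\Lambda\overline{y^2}-b^2/3$. Inserting this in (16),
$$b^2/3\le\overline{y^2(\Lambda+3b+by-U)}. \tag{18}$$
We show that the integrand is everywhere smaller than $b^2/3$. By (15), $\Lambda+3b\le1+2.43b$. Recall that $\max_{t\ge0}t^2(a-ct)=4a^3/(27c^2)$ for $a,c>0$.

- For $y>0$, (15) and (17) bound the integrand by $y^2(4.359b-0.929-0.148y)$. This can be positive only if $b>0.21$, and then $b^2/3>0.0147$. Since $4.359b-0.929\le0.126$, its maximum is below $0.014$.
- For $y<0$, the integrand is at most $y^2(4.12b-0.69-2.5b|y|)$. This can be positive only if $b>1/6$, and then $b^2/3>b/18$. Since $4.12b-0.69\le1.27b$, its maximum is below $b/20$.

This contradicts (18). ∎

### 7.2 Absence of a gap at the origin

**Proposition 7.2.** *If $\gamma$ minimizes $\mathcal P_0$, then the support of $d\gamma$ accumulates at $0$.*

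*Proof.* For $k=1$, $\mathcal P_0$ is the zero-temperature Parisi functional of the zero-field Sherrington–Kirkpatrick model with covariance $t^2/2$. The main theorem of [OAI26] states that every admissible integrable minimizer has full support in $[0,1)$. It applies by Lemma 6.2(c).

Let $k=2$, and suppose that $\gamma=m$ on a maximal interval $[0,q)$ with $0<q\le1$. Then $G(q)=0$ and $\Gamma(q-)\le q$, by Lemma 6.2(b) if $q<1$ and trivially if $q=1$. By symmetry, $\Gamma(0)=0$ and $\nabla^2\Phi(0,0)=\chi I$ for some $\chi>0$. Thus $\Gamma'(0)=\chi^2$ and $\alpha(0)=\chi$.

If $m=0$, then $\Gamma$ is strictly convex on $(0,q)$ by (8). Hence $\Gamma(s)<s$ there, and $G(0)<0$. This contradicts Lemma 6.2(b).

If $m>0$, then $0$ belongs to the support, so $G(0)=0$. From $G\ge0$ we get $\chi^2\le1$, and from $G(q)=0$ we get $\int_0^q(\Gamma(s)-s)\,ds=0$. The ratio $\Gamma(s)/s$ therefore has weighted mean one, while its limits at both endpoints are at most one. It attains a maximum, at least one, at some $s\in(0,q)$. At that point,
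$$s\Gamma'(s)=\Gamma(s),\qquad s\chi^2\le\Gamma(s). \tag{19}$$

On $[0,q)$ the function $e^{2m\Phi}$ solves the backward heat equation, up to a factor depending only on time. The process $X$ is the corresponding Doob transform of $B$. Thus $\sqrt{2/s}\,X_s$ has density proportional to $e^{V(x)-|x|^2/2}$, where
$$V(x)=2m\,\Phi\big(s,\sqrt{s/2}\,x\big).$$
By Lemma 6.3, $V$ satisfies the hypotheses of Lemma 7.1. Rescaling gives
$$\mathbb E|\nabla V|^2=2m^2s\,\Gamma(s),\qquad \mathbb E|\nabla^2V|^2=2m^2s^2\,\Gamma'(s).$$
Integration by parts and (7) give
$$\mathbb E\langle x,\nabla V\rangle=\mathbb E|\nabla V|^2+\mathbb E\Delta V=2ms\big(m\Gamma(s)+\alpha(s)\big)=2ms\chi.$$
So (19) implies both inequalities in (12), which is impossible. ∎

### 7.3 Proof of Theorem 2

For any minimizer, $\Gamma(s)=s$ along a sequence $s\downarrow0$, by Proposition 7.2 and Lemma 6.2(b). Hence $\Gamma'(0)=1$, that is, $\nabla^2\Phi(0,0)=I$. The expansion follows, with $\kappa=-w(0,0)/2>0$ by Lemma 6.3.

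For uniqueness we use the convexity argument of [AC15, JT16]. Let $\gamma^1,\gamma^2$ be minimizers. Both are integrable, and both are positive on $(0,1)$. Let $u$ be the martingale $M$ associated with their midpoint.

For fixed $u$, the left side of (9) is convex in $\gamma$. Minimality therefore forces the last term of (9) to vanish for both $\gamma^1$ and $\gamma^2$. Thus $u$ is also the martingale $M$ associated with each of them. By (6) the two processes $A$ agree, and comparing their drifts gives $(\gamma^1-\gamma^2)A^2=0$. For $s>0$, $X_s$ has a positive density and $\Phi(s,\cdot)$ is not affine, so $\mathbb E|A_s|^2>0$. Hence $\gamma^1=\gamma^2$. ∎

## 8 Analytical results in a weak field

We prove Theorem 3. Let $\gamma_h$ minimize $\mathcal P_h$, and write $\Phi_h=\Phi_{\gamma_h}$. The function $e$ is convex, being a limit of convex functions. The smooth function $h'\mapsto\mathcal P_{h'}(\gamma_h)$ touches it from above at $h$. Hence $e$ is differentiable, and
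$$\mu:=e'(h)=\partial_1\Phi_h(0,h).$$

Let $h\downarrow0$. By Lemma 6.2(a) and uniqueness, $\gamma_h\to\gamma_0$ at continuity points. All spatial derivatives of $\Phi_h$ converge to those of $\Phi_0$ on $[0,\frac12]\times\mathbb R^k$. In particular $\mu\sim h$.

Let $q$ be the smallest point of the support of $d\gamma_h$. Since $G'(0)=-\mu^2<0$ and $G\ge0$, we have $G(0)>0$, and so $q>0$. By Proposition 7.2, each fixed neighborhood of $0$ contains at least two points of the support of $d\gamma_h$ once $h$ is small. In particular $q\to0$.

**Lemma 8.1.** *For small $h>0$, $\Gamma(q)=q$ and $\Gamma'(q)=1$.*

*Proof.* By Lemma 6.2(b), it suffices to show that $q$ is not isolated in the support. Suppose that it is, along a sequence $h\to0$. The next point $q'$ of the support then also tends to zero.

Uniformly for $s\in(q,q')$, the value $\gamma_h(s)$ stays bounded and $X_s\to0$ in probability. Therefore $\mathbb E|T|^2\to|\nabla^3\Phi_0(0,0)|^2=0$, while
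$$\mathbb E|\nabla^4\Phi_h|^2\to|\nabla^4\Phi_0(0,0)|^2=12k(k+2)\kappa^2>0. \tag{20}$$
By (8), $G''''=-\Gamma'''<0$ on $(q,q')$ for small $h$.

Both $G$ and $G'$ vanish at $q$ and at $q'$. For $s\in(q,q')$, Hermite interpolation gives
$$G(s)=\tfrac1{24}G''''(t)(s-q)^2(s-q')^2<0$$
for some $t\in(q,q')$. This contradicts Lemma 6.2(b). ∎

Since $\gamma_h=0$ on $[0,q)$, we have $M_q=\nabla\Phi_h(q,h+B_q)$, and $\Phi_h$ solves the backward heat equation up to time $q$. The degree-$j$ component of the Hermite expansion of $M_q$ thus has squared norm
$$v_j=\frac{(q/k)^j}{j!}\,\big|\nabla^{j+1}\Phi_h(0,h)\big|^2.$$
Lemma 8.1 says that $\sum_jv_j=q=\sum_jjv_j$. Subtracting,
$$v_0=\sum_{j\ge2}(j-1)v_j. \tag{21}$$

Here $v_0=\mu^2$. Since $\Phi_h$ is even, $v_2=O(q^2h^2)$. By (20), $v_3\sim2(k+2)\kappa^2q^3/k^2$. Finally,
$$\sum_{j\ge4}jv_j\le(q/k)^4\,\mathbb E\big|\nabla^5\Phi_h(q,h+B_q)\big|^2=O(q^4).$$
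Equation (21) therefore gives $h^2\sim2v_3$, or equivalently
$$q\sim\frac3{4K}\,h^{2/3}. \tag{22}$$

It also follows that $v_1=q-(\frac32+o(1))h^2$. On the other hand, radial symmetry gives $\nabla^2\Phi_h(0,h)=(\mu/h)I+O(h^2)$, so that $v_1=q\,[(\mu/h)^2+O(h^2)]$. Comparing the two expressions and using (22),
$$\Big(\frac\mu h\Big)^2=1-\Big(\frac32+o(1)\Big)\frac{h^2}q=1-(2K+o(1))\,h^{4/3}.$$
Taking square roots proves Theorem 3. ∎

## 9 The maximum likelihood phase transition

We prove Theorem 1. Conjugation by $\mathrm{diag}(x_0)$ preserves the law of $W$, so we may take $x_0=(1,\dots,1)$.

Write $Q(x)=\frac1n|\sum_ix_i|$. A global rotation of the spins shows that $e_n(h)=\max_x\{\frac1{2n}\langle x,Wx\rangle+hQ(x)\}$ for $h\ge0$. Also,
$$\frac\lambda2Q^2=\max_{0\le h\le\lambda}\Big\{hQ-\frac{h^2}{2\lambda}\Big\},$$
with the maximum at $h=\lambda Q$. Therefore
$$\max_x\frac1{2n}\langle x,Yx\rangle=\max_{0\le h\le\lambda}\Big\{e_n(h)-\frac{h^2}{2\lambda}\Big\},$$
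and $h=\lambda Q_n$ attains the right side up to $o_{\mathbb P}(1)$.

The functions $e_n$ are $1$-Lipschitz, so they converge to $e$ uniformly on $[0,\lambda]$, in probability. Let $\mathcal H_\lambda$ be the compact set of maximizers on $[0,\lambda]$ of
$$J_\lambda(h)=e(h)-\frac{h^2}{2\lambda}.$$
Then the distance from $\lambda Q_n$ to $\mathcal H_\lambda$ tends to zero in probability. Define $Q_-(\lambda)$ and $Q_+(\lambda)$ as the smallest and largest points of $\lambda^{-1}\mathcal H_\lambda$.

(a) For $\gamma_0$, Theorem 2 and Lemma 6.3 give $\psi(0,r)<1$ for all $r>0$. Hence, for every $h>0$,
$$e(h)\le\mathcal P_h(\gamma_0)=e(0)+\int_0^hr\,\psi(0,r)\,dr<e(0)+\frac{h^2}2.$$
Thus $\mathcal H_\lambda=\{0\}$ for $\lambda\le1$.

(b) By Theorem 3,
$$J_\lambda'(h)=h\Big(1-\frac1\lambda-(K+o(1))\,h^{4/3}\Big), \tag{23}$$
where the term $o(1)$ depends only on $h$. For $\lambda>1$ this is positive for small $h>0$. So $0\notin\mathcal H_\lambda$, and $Q_-(\lambda)>0$.

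(c) As $\lambda\downarrow1$, any limit point of elements $h_\lambda\in\mathcal H_\lambda$ maximizes $J_1$, and is therefore zero by (a). For $\lambda$ close to one, $h_\lambda$ is then an interior maximizer, and (23) gives $(K+o(1))\,h_\lambda^{4/3}=1-1/\lambda$. Hence
$$Q_\pm(\lambda)=(1+o(1))\Big(\frac{\lambda-1}K\Big)^{3/4}.\qquad∎$$
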